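\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{notation}{Notation}[section]
\numberwithin{algorithm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Cyclic Block Descent without Cross Lipschitz Constants: Sharp Nonconvex Complexity and the Gap to Random Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much slower cyclic block coordinate descent can be than its randomized version on nonconvex functions. Both methods are defined by the Lipschitz constant of each partial gradient in its own block. These constants suffice to analyze the randomized method. The available bounds for the cyclic method also involve Lipschitz constants across blocks, which can be arbitrarily large or infinite. We remove this dependence. With $K\ge3$ blocks, initial gap $\Delta$ and tolerance $\eps$, the cyclic method is slower in the worst case by a factor of exact order $K^2\ln^2(K\Delta/\eps^2)$. The upper and lower bounds also match for every smaller learning rate and every number of consecutive updates per block. Further, we treat proximal and stochastic steps, and we prove that every deterministic method loses a factor of order $K$.
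\end{abstract}

\section{Introduction}\label{sec:intro}

Block Coordinate Descent (BCD) minimizes a function $f$ of $K$ blocks of variables by changing one block at a time \cite{Wright}. In its basic gradient form, block $k$ is updated with learning rate $1/L_k$, where $L_k$ is the Lipschitz constant of the partial gradient $\nabla_kf$ with respect to block $k$ itself. We call $L_1,\ldots,L_K$ the \emph{block constants}. The Lipschitz constants of $\nabla_kf$ with respect to the other blocks are the \emph{cross constants}. If $f$ is convex, the former control the latter, and $\nabla f$ is Lipschitz with constant at most $\sum_kL_k$ \cite{Nesterov}. If $f$ is nonconvex, the cross constants can be infinite even when $f$ is bounded.

The nonconvex complexity results for BCD fall into two groups: $i$) for random or greedy selection of the block, the bounds depend on the block constants alone, e.g. see \cite{PN,KNS,NLS}; $ii$) for cyclic selection among three or more blocks, all the bounds that we know also depend on the cross constants or on the Lipschitz constant of the whole gradient. In the second group, the reference result is due to Cai, Song, Wright and Diakonikolas \cite{CSWD}, who measure the variation of each partial gradient over all the blocks in a Mahalanobis norm. Assumptions across blocks also appear in the analysis of proximal \cite{BST} and stochastic \cite{XY,ATE} cyclic methods, and cross-curvature has recently been used to compare block update schemes \cite{Zhu}. Without such assumptions, limit points are known to be stationary \cite{RHL}, but this gives no rate.

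The two groups leave a basic question open. \emph{On the class of functions for which randomized BCD is guaranteed to work, does cyclic BCD have finite worst-case complexity, and if so, how much larger is it?} For convex quadratics, Sun and Ye \cite{SY} proved that the gap is of order $K^2$, and they raised the question of whether a gap persists for all deterministic rules. We have not found the nonconvex question stated as a conjecture, but to our knowledge even the finiteness of the gap was unknown.

Our starting point is the analysis of alternate training for multi-task networks by Bellavia, Della Santa and Papini \cite{ATE}. They update one of two blocks for a whole phase while the other is frozen, and they keep block constants and cross constants separate. The decrease within a phase then depends only on the constant of the active block. The cross constants serve only to carry a partial gradient across the phases in which its block is frozen. We show that this transport needs no assumption of its own, and we compute its exact cost.

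\subsection{Contribution}

Let $\Delta\ge f(w^{(0)})-\inf f$, call $w$ \emph{$\eps$-stationary} if $\sum_k\|\nabla_kf(w)\|^2/L_k\le\eps^2$, and set $\Lambda=\ln(K\Delta/\eps^2)$. Our results are the following.
\begin{itemize}
\item A function that is bounded below and has finite block constants has a log-Lipschitz gradient, with an explicit modulus that does not depend on the dimension of the blocks (Theorem \ref{teo:transport}).

\item Suppose that each block is updated $E$ times per cycle with learning rate $\eta/L_k$, where $\eta\le1$, and let $\tau=\eta E$. For $K\ge3$, the worst-case number of cycles needed to reach an $\eps$-stationary point is
\[
\Theta\Big(\big(\tau^{-1}+\tau K^2\Lambda^2\big)\,\Delta/\eps^2\Big),
\]
with absolute constants (Theorems \ref{teo:upper} and \ref{teo:lower}). The case $\eta=E=1$ answers the question above. In particular, the gap to random selection is finite for each $\eps$ and unbounded as $\eps\to0$, already for three blocks.

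\item The upper bound covers convex regularizers and gives a linear rate under the Polyak--\L ojasiewicz condition. With stochastic gradients and dominant noise, the cyclic bound has the same order as the randomized one (Theorem \ref{teo:stoch}). None of these results involves cross constants.

\item On the same class, we determine the complexity of gradient descent and that of the best deterministic method (Theorems \ref{teo:gd} and \ref{teo:det}). The latter settles the nonconvex counterpart of the question of Sun and Ye, for blocks of large dimension.
\end{itemize}

Table \ref{tab:summary} collects the bounds for exact gradients. A \emph{sweep} consists of $K$ evaluations of partial gradients.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|l|}
\hline
Method & Order & Reference\\
\hline\hline
Random BCD (in expectation) & $1$ & known, see Remark \ref{rem:random}\\
Best deterministic method & $K$ & Theorem \ref{teo:det}\\
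Gradient descent, best constant rate & $K\Lambda$ & Proposition \ref{prop:gd}, Theorem \ref{teo:gd}\\
Cyclic BCD, best constant rate & $K\Lambda$ & Theorems \ref{teo:upper}, \ref{teo:lower}\\
Cyclic BCD, rates $1/L_k$ & $K^2\Lambda^2$ & Theorems \ref{teo:upper}, \ref{teo:lower}\\
\hline
\end{tabular}
\caption{Exact order of the worst-case number of sweeps, in units of $\Delta/\eps^2$, for $K\ge3$.}
\label{tab:summary}
\end{table}

We first introduce the function class and prove the transport inequality (Section \ref{sec:class}). Then we describe the cyclic method and bound its complexity (Section \ref{sec:method}). Worst-case examples follow (Section \ref{sec:examples}), and we close with a summary and the limits of the analysis (Section \ref{sec:conclusion}).

\section{Block-Smooth Functions}\label{sec:class}

We write $w=(w_1,\ldots,w_K)$, with $w_k\in\R^{p_k}$ and $K\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\|d\|_1=\sum_k\|d_k\|$.

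\begin{definition}[Block-smooth function]
A function $f:\R^{p_1}\times\cdots\times\R^{p_K}\to\R$ is \emph{block-smooth}, with constants $L_1,\ldots,L_K>0$, if:
\begin{enumerate}
\item $f$ is bounded below;
\item for each $k$ and each value of the other blocks, $w_k\mapsto f(w)$ is differentiable and its gradient $\nabla_kf$ is $L_k$-Lipschitz.
\end{enumerate}
\end{definition}

No joint regularity is required, not even continuity.

\begin{notation}[Normalization]
After replacing $w_k$ by $\sqrt{L_k}\,w_k$ and subtracting a lower bound, we have $L_k=1$ for all $k$ and $f\ge0$. We denote by $\cF_K$ the class of these normalized functions. A learning rate $\eta$ now stands for the rates $\eta/L_k$ in the original variables, and $\eps$-stationarity reads $\|\nabla f(w)\|\le\eps$. For $f\in\cF_K$ and $\theta>0$ we set
\[
\rho(w)=\sqrt{2f(w)},\qquad M(\theta)=8+3\ln(1+1/\theta).
\]
\end{notation}

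\subsection{Partial Gradients of Frozen Blocks}

If $d$ vanishes outside block $k$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
|f(w+d)-f(w)-\nabla_kf(w)^Td_k|\le\tfrac12\|d_k\|^2 .
\end{equation}
Together with the lower bound on $f$, this limits the growth of $f$ in all directions.

\begin{lemma}[Growth]\label{lem:growth}
Let $f\in\cF_K$. Then $\|\nabla_kf(w)\|\le\rho(w)$ and $\rho(w+d)\le\rho(w)+\|d\|_1$ for all $k$, $w$ and $d$.
\end{lemma}

\begin{proof}
The choice $d_k=-\nabla_kf(w)$ in \eqref{eq:taylor} gives $0\le f(w)-\frac12\|\nabla_kf(w)\|^2$, which is the first claim. Hence, for $d$ supported in one block, \eqref{eq:taylor} yields $2f(w+d)\le(\rho(w)+\|d\|)^2$. For general $d$, we change one block at a time.
\end{proof}

The next theorem takes the place of the cross constants. It is a classical fact, going back to Bernstein, that pure derivatives control mixed ones with a small loss (see \cite{Krantz}), and some loss is unavoidable \cite{Mityagin}. The doubling argument below is that of Marchaud's inequality \cite{Marchaud}. What we add is that a lower bound on $f$ is enough, so that the estimate depends only on the current value $f(w)$. Descent methods keep this value under control.

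\begin{theorem}[Transport inequality]\label{teo:transport}
Let $f\in\cF_K$, let $d$ be supported in one block, and let $t=\|d\|>0$. Then, for every $k$, $w$ and $\theta>0$,
\begin{equation}\label{eq:transport}
\|\nabla_kf(w+d)-\nabla_kf(w)\|\le t\Big(8+3\ln\Big(1+\frac{\rho(w)}t\Big)\Big)\le M(\theta)\,t+3\theta\rho(w).
\end{equation}
In particular, $f$ is continuously differentiable.
\end{theorem}

\begin{proof}
If $d$ lies in block $k$, the first inequality holds by assumption. Otherwise, fix a unit vector $u$ in block $k$, write $\rho=\rho(w)$, and set
\begin{gather*}
\varphi(x,y)=f(w+xu+yd/t),\\
Q(x,y)=\varphi(x,y)-\varphi(x,0)-\varphi(0,y)+\varphi(0,0).
\end{gather*}
By \eqref{eq:taylor}, a second difference of $\varphi$ with step $h$ in either variable is at most $h^2$ in absolute value. Since
\[
\begin{split}
Q(2h,y)-2Q(h,y)={}&[\varphi(2h,y)-2\varphi(h,y)+\varphi(0,y)]\\
&-[\varphi(2h,0)-2\varphi(h,0)+\varphi(0,0)],
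\end{split}
\]
we have $|Q(2h,y)-2Q(h,y)|\le2h^2$. Likewise, $|Q(x,2h)-2Q(x,h)|\le2h^2$. Therefore $|Q(2h,2h)-4Q(h,h)|\le6h^2$, and $m(h)=Q(h,h)/h^2$ satisfies
\begin{equation}\label{eq:doubling}
|m(2h)-m(h)|\le\tfrac32\qquad\text{for all }h>0.
\end{equation}

Let $J$ be the smallest nonnegative integer with $H:=2^Jt\ge\rho$, so that $J\le1+\log_2(1+\rho/t)$. By Lemma \ref{lem:growth}, $0\le\varphi(x,y)\le\frac12(H+x+y)^2$ for $x,y\ge0$. Hence $-4H^2\le Q(H,H)\le5H^2$, and \eqref{eq:doubling} gives $|m(t)|\le5+\frac32J$.

Applying \eqref{eq:taylor} in the variable $x$, at $y=0$ and at $y=t$, we find
\[
\big|Q(t,t)-t\,u^T\big(\nabla_kf(w+d)-\nabla_kf(w)\big)\big|\le t^2 .
\]
As $u$ is arbitrary, the left-hand side of \eqref{eq:transport} is at most $t(6+\frac32J)$. This proves the first inequality. The second one follows from
\[
\ln(1+x)\le\ln\big((1+1/\theta)(1+\theta x)\big)\le\ln(1+1/\theta)+\theta x,\qquad x\ge0.
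\]
Finally, $\rho$ is locally bounded by Lemma \ref{lem:growth}. Changing one block at a time in the first inequality then shows that every partial gradient is continuous.
\end{proof}

\section{Cyclic Descent through the Epochs}\label{sec:method}

We consider the composite objective
\[
F(w)=f(w)+r(w),\qquad r(w)=\sum_{k=1}^Kr_k(w_k),
\]
where $f\in\cF_K$ and each $r_k$ is proper, closed, convex and nonnegative. Stationarity is measured by $S(w)=\operatorname{dist}(0,\nabla f(w)+\partial r(w))$, which equals $\|\nabla f(w)\|$ when $r=0$.

Algorithm \ref{alg:cyc} extends the phase structure of \cite{ATE} to $K$ blocks. For $E=1$ it is the usual cyclic proximal gradient method.

\begin{algorithm}
\caption{Cyclic BCD with $E$ updates per block}\label{alg:cyc}
\begin{description}
\item[Data:] $w^{(e)}$ (current iterate), $\eta\in(0,1]$ (learning rate), $E\ge1$ (updates per phase).
\item[Cycle $e$:]\quad
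\begin{algorithmic}[1]
\STATE $w\gets w^{(e)}$
\FOR{$k=1,\ldots,K$ (phase of block $k$)}
\FOR{$s=1,\ldots,E$}
\STATE $w_k\gets\operatorname{prox}_{\eta r_k}\big(w_k-\eta\nabla_kf(w)\big)$
\ENDFOR
\ENDFOR
\RETURN $w^{(e+1)}\gets w$
\end{algorithmic}
\end{description}
\end{algorithm}

\begin{notation}\label{not:par}
From now on, $\tau=\eta E$, $F(w^{(0)})\le\Delta$ and $0<\eps^2\le\Delta$. We set
\[
\Lambda=\ln\frac{K\Delta}{\eps^2},\qquad\theta_\eps=\frac{\eps}{25K^{3/2}\sqrt\Delta},\qquad M=M(\theta_\eps).
\]
Since $1+1/\theta_\eps\le26(K\Delta/\eps^2)^{3/2}$ and $\Lambda\ge\ln2$, we have $M\le31\Lambda$.
\end{notation}

\subsection{Exact Gradients}

We first bound the stationarity measure at the end of a cycle in terms of the decrease obtained during that cycle.

\begin{lemma}[One cycle]\label{lem:cycle}
Let $D^{(e)}=F(w^{(e)})-F(w^{(e+1)})$ and $B(\theta)=\tau^{-1}+\tau K^2M(\theta)^2$. Then $D^{(e)}\ge0$ and, for every $\theta>0$,
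\begin{equation}\label{eq:cycle}
S(w^{(e+1)})\le18\sqrt{B(\theta)D^{(e)}}+5\,\theta K^{3/2}\sqrt{F(w^{(e)})}.
\end{equation}
\end{lemma}

\begin{proof}
Consider an update of block $k$ from a point $z$, with displacement $d\in\R^{p_k}$. The optimality condition of the proximal step is
\begin{equation}\label{eq:prox}
-d/\eta-\nabla_kf(z)\in\partial r_k(z_k+d).
\end{equation}
By convexity of $r_k$ and \eqref{eq:taylor}, the update decreases $F$ by at least $(\frac1\eta-\frac12)\|d\|^2\ge\frac1{2\eta}\|d\|^2$. Let $D_k$ be the decrease during phase $k$, and let $t_k$ be the norm of the total displacement in that phase. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:length}
t_k\le\sqrt{2\tau D_k},\qquad\sum_kt_k\le\sqrt{2\tau KD^{(e)}}.
\end{equation}

Let $\bar d_k$ be the last displacement of phase $k$, and $z^k$ the point from which it is taken. Within a phase we iterate a single $(1+\eta)$-Lipschitz map, so each displacement is at most $1+\eta$ times as long as the previous one. Set $J=\min\{E,\lfloor1/\eta\rfloor\}$. Since $(1+\eta)^J\le3$, each of the last $J$ displacements has norm at least $\|\bar d_k\|/3$, and so $J\|\bar d_k\|^2\le18\eta D_k$. Moreover, $\eta J\ge\bar\tau/2$ with $\bar\tau=\min\{\tau,1\}$. Hence
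\begin{equation}\label{eq:last}
\|\bar d_k\|/\eta\le6\sqrt{D_k/\bar\tau}.
\end{equation}

Block $k$ is frozen for the rest of the cycle. By \eqref{eq:prox}, the vector $v$ with blocks
\[
v_k=\nabla_kf(w^{(e+1)})-\nabla_kf(z^k)-\bar d_k/\eta
\]
belongs to $\nabla f(w^{(e+1)})+\partial r(w^{(e+1)})$. The last update of phase $k$ changes $\nabla_kf$ by at most $\|\bar d_k\|\le\|\bar d_k\|/\eta$. Each later phase $j$ moves a single block, starting from a point where $f\le F\le F(w^{(e)})$. By Theorem \ref{teo:transport}, it changes $\nabla_kf$ by at most $M(\theta)t_j+3\theta\sqrt{2F(w^{(e)})}$. Using \eqref{eq:length} and \eqref{eq:last}, we get
\[
\|v_k\|\le12\sqrt{D_k/\bar\tau}+M(\theta)\sqrt{2\tau KD^{(e)}}+3\theta K\sqrt{2F(w^{(e)})},
\]
and therefore
\[
\|v\|\le\Big(\frac{12}{\sqrt{\bar\tau}}+KM(\theta)\sqrt{2\tau}\Big)\sqrt{D^{(e)}}+5\,\theta K^{3/2}\sqrt{F(w^{(e)})}.
\]
Both $1/\bar\tau$ and $\tau K^2M(\theta)^2$ are at most $B(\theta)$, so \eqref{eq:cycle} follows.
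\end{proof}

\begin{theorem}[Complexity of cyclic BCD]\label{teo:upper}
Let $f\in\cF_K$ and let $\{w^{(e)}\}$ be generated by Algorithm \ref{alg:cyc}. There is an absolute constant $C$ such that:

\medskip\noindent
i) the number of indices $e\ge1$ with $S(w^{(e)})>\eps$ is at most
\begin{equation}\label{eq:upper}
C\,\big(\tau^{-1}+\tau K^2\Lambda^2\big)\,\frac{F(w^{(0)})-\inf F}{\eps^2};
\end{equation}
in particular, $S(w^{(e)})\to0$;

\medskip\noindent
ii) if $r=0$ and $\|\nabla f\|^2\ge2\mu f$ everywhere for some $\mu\in(0,1]$, then
\[
f(w^{(e+1)})\le\Big(1-\frac{\mu}{C\,(\tau^{-1}+\tau K^2\ln^2(K/\mu))}\Big)f(w^{(e)}).
\]
\end{theorem}

\begin{proof}
In case i) we take $\theta=\theta_\eps$, so that the last term of \eqref{eq:cycle} is at most $\eps/5$. If $S(w^{(e+1)})>\eps$, then $D^{(e)}\ge\eps^2/(507B(\theta))$. The decreases sum to at most $F(w^{(0)})-\inf F$, and $M\le31\Lambda$. This gives \eqref{eq:upper}.

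In case ii) we take $\theta=\sqrt\mu/(25K^{3/2})$. As in Notation \ref{not:par}, $M(\theta)\le31\ln(K/\mu)$. If $f(w^{(e+1)})\ge f(w^{(e)})/2$, then $S(w^{(e+1)})\ge\sqrt{\mu f(w^{(e)})}$, and \eqref{eq:cycle} gives $D^{(e)}\ge\mu f(w^{(e)})/(507B(\theta))$. Otherwise $D^{(e)}\ge f(w^{(e)})/2$, and the same inequality holds because $B(\theta)\ge1$.
\end{proof}

The proof also applies when the order of the blocks changes from cycle to cycle. The algorithm uses neither $\eps$ nor $\Delta$, and the iterates need not be bounded. Unlike the bound in \cite{CSWD}, the estimate \eqref{eq:upper} is uniform over all values of the cross constants.

\begin{remark}[Two blocks]\label{rem:two}
Let $K=2$, $r=0$ and $\eta=1$. Then $\|\nabla_2f(w^{(e+1)})\|\le2\|\bar d_2\|$, while $-\nabla_1f(w^{(e+1)})$ is the first displacement of the next cycle. Hence $\|\nabla f(w^{(e+1)})\|^2\le8D^{(e)}+2D^{(e+1)}$, and at most $10\Delta/\eps^2$ cycles end at points that are not $\eps$-stationary, for any $E$. This covers the multi-head structure of \cite{ATE}, where the heads do not interact and form one block. A similar distinction between two and three blocks is well known for exact block minimization \cite{Powell,GS}.
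\end{remark}

\subsection{Stochastic Gradients}

Let $r=0$, and number the updates consecutively by $i$. Update $i$ starts at a point $z^i$ and acts on block $k(i)$. We replace the partial gradient by an estimator $g_i$, computed on a fresh batch as in \cite{ATE}. Denoting by $\mathcal A_i$ the $\sigma$-algebra of the past, we assume
\begin{equation}\label{eq:noise}
\E[g_i|\mathcal A_i]=\nabla_{k(i)}f(z^i),\qquad\E\big[\|g_i-\nabla_{k(i)}f(z^i)\|^2\,\big|\,\mathcal A_i\big]\le\sigma_{k(i)}^2,
\end{equation}
and we set $\sigma^2=\sum_k\sigma_k^2>0$.

\begin{theorem}[Stochastic cyclic BCD]\label{teo:stoch}
Let $f\in\cF_K$, assume \eqref{eq:noise}, and let
\[
\eta\le\frac{\eps^2}{24\sigma^2},\qquad\tau\le\frac1{KM}\min\Big\{1,\frac\eps{4\sigma}\Big\},\qquad N=\Big\lceil\frac{48\Delta}{\tau\eps^2}\Big\rceil .
\]
Then $\frac1N\sum_{e=0}^{N-1}\E\|\nabla f(w^{(e)})\|^2\le\eps^2$.
\end{theorem}

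\begin{proof}
Write $a_i=\|\nabla_{k(i)}f(z^i)\|$ and $\Delta'=\Delta+N\tau\eta\sigma^2/2$. By \eqref{eq:taylor} and \eqref{eq:noise},
\[
\E[f(z^{i+1})|\mathcal A_i]\le f(z^i)-\tfrac\eta2a_i^2+\tfrac{\eta^2}2\sigma_{k(i)}^2 .
\]
Summing over the updates of the first $N$ cycles and using $f\ge0$, we obtain
\begin{equation}\label{eq:sums}
\E\rho(z^i)^2\le2\Delta',\qquad\sum_i\E a_i^2\le\frac{2\Delta'}\eta,\qquad\sum_i\E\|g_i\|^2\le\frac{2\Delta'}\eta+NE\sigma^2 .
\end{equation}

Fix a cycle $e$. Let $l_j$ be the path length of its phase $j$, and $\rho_j$ the value of $\rho$ at the start of that phase. For every update $i$ in phase $k$, Theorem \ref{teo:transport} gives
\[
\|\nabla_kf(w^{(e)})\|\le a_i+M\sum_jl_j+3\theta_\eps\sum_j\rho_j .
\]
We square this inequality, average over the $E$ updates of phase $k$, and sum over $k$. Since $\sum_jl_j^2\le\tau\eta\sum_i\|g_i\|^2$, we find
\[
\|\nabla f(w^{(e)})\|^2\le\frac3E\sum_ia_i^2+3K^2M^2\tau\eta\sum_i\|g_i\|^2+27\theta_\eps^2K^2\sum_j\rho_j^2,
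\]
where $i$ ranges over cycle $e$. We now take expectations and average over $e$. By \eqref{eq:sums} and $\tau KM\le1$,
\[
\frac1N\sum_{e=0}^{N-1}\E\|\nabla f(w^{(e)})\|^2\le\frac{12\Delta}{\tau N}+6\eta\sigma^2+3(\tau KM\sigma)^2+54\,\theta_\eps^2K^3\Delta' .
\]
As $N\tau\le49\Delta/\eps^2$, we have $\Delta'\le2.1\Delta$. Each of the four terms is thus at most $\eps^2/4$.
\end{proof}

With $E=1$ and the largest admissible $\eta$, the number of sweeps is
\[
O\Big(\frac\Delta{\eps^2}\Big(\frac{\sigma^2}{\eps^2}+K\Lambda\Big(1+\frac\sigma\eps\Big)\Big)\Big).
\]
For $\sigma/\eps\ge K\Lambda$ this is $O(\sigma^2\Delta/\eps^4)$, the order obtained with random selection of the blocks (cf. \cite{DL}). In contrast with \cite{XY,ATE}, no condition across blocks is assumed.

\subsection{Simultaneous Updates}

The transport inequality also applies to gradient descent, that is, to the iteration $w\gets w-\eta\nabla f(w)$.

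\begin{proposition}[Gradient descent]\label{prop:gd}
Let $f\in\cF_K$ and $\eta=1/(KM)$. Gradient descent reaches an $\eps$-stationary point within $7KM\Delta/\eps^2$ iterations.
\end{proposition}

\begin{proof}
Suppose that $f(w)\le\Delta$ and that $g=\nabla f(w)$ has $\|g\|>\eps$. We apply the step $d=-\eta g$ one block at a time. By Lemma \ref{lem:growth}, $\|d\|_1\le\eta K\rho(w)\le\rho(w)$, so $\rho\le2\rho(w)$ at all intermediate points. Then \eqref{eq:taylor} and \eqref{eq:transport} give
\[
f(w+d)\le f(w)+g^Td+\tfrac M2\|d\|_1^2+6\theta_\eps K\rho(w)\|d\|_1 .
\]
Since $\|d\|_1\le\eta\sqrt K\|g\|$, the decrease is at least $\frac\eta2\|g\|^2-\frac{6\sqrt2}{25}\eta\eps\|g\|\ge\eta\eps^2/7$. The claim follows from $f\ge0$.
\end{proof}

\section{Worst-Case Examples}\label{sec:examples}

In this section $r=0$ and $\Delta\ge10^7\eps^2$, so that $\Lambda\ge16$. The functions used in the theorems have globally Lipschitz gradients. The lower bounds therefore hold in the classical smooth setting as well.

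We use two building blocks. The first is a long slope. For $h>0$ with $8h^2\le\Delta$, let $\psi_h(X)=H(\frac\Delta{2h}-X)$, where
\[
H(u)=\begin{cases}0,&u\le0,\\ u^2/4,&0\le u\le2h,\\ hu-h^2,&u\ge2h.\end{cases}
\]
Then $\psi_h\ge0$, its derivative is $\frac12$-Lipschitz, and
\begin{equation}\label{eq:slope}
\psi_h(0)\le\Delta/2,\qquad\psi_h'(X)=-h\quad\text{for }X\le\Delta/(4h).
\end{equation}
The second is a bounded version of the classical function $ys\ln(y^2+s^2)$.

\begin{lemma}[Coupling term]\label{lem:G}
For $0<a\le R$, let
\[
G(y,s)=ys\,\ln\frac{y^2+s^2+R^2}{y^2+s^2+a^2}.
\]
Then $|G|\le R^2/2$, $|G_{yy}|\le3$, $|G_{ss}|\le3$, and $G_{ys}$ is bounded. Moreover,
\begin{gather}
G_s(0,s)=0,\qquad G_y(0,s)=s\ln\frac{s^2+R^2}{s^2+a^2},\label{eq:axis}\\
G_y(a,a)=G_s(a,a)\ge a\Big(\ln\frac{R^2}{3a^2}-\frac23\Big).\label{eq:diag}
\end{gather}
\end{lemma}

\begin{proof}
Away from the origin, the logarithm lies in $[0,R^2/(y^2+s^2)]$. Since $|ys|\le(y^2+s^2)/2$, this bounds $|G|$. For $b>0$ let $q=y^2+s^2+b^2$ and $P=ys\ln q$. Then
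\begin{gather*}
P_y=s\ln q+\frac{2y^2s}q,\qquad P_{yy}=\frac{ys}q\Big(6-\frac{4y^2}q\Big),\\
P_{ys}=\ln q+\frac{2(y^2+s^2)}q-\frac{4y^2s^2}{q^2}.
\end{gather*}
The function $G$ is the difference between the cases $b=R$ and $b=a$. In both cases $P_{yy}$ has the sign of $ys$ and absolute value at most $3$, so $|G_{yy}|\le3$. The bound on $G_{ss}$ follows by symmetry. The remaining claims are read off from $P_y$ and $P_{ys}$.
\end{proof}

The limiting case $a=0$, with $G(0,0)=0$, gives a bounded function $(G+R^2/2)/3\in\cF_2$ for which $G_y(0,s)=s\ln(1+R^2/s^2)$. Its cross constants are infinite, and it shows that the logarithm in Theorem \ref{teo:transport} is necessary.

\subsection{Cyclic Descent}

A large mixed derivative near one point does not give a complexity bound, because it must be met in every cycle. Three blocks make this possible. Two of them advance in turn along a slope, and their difference drives the partial gradient of the third. That partial gradient vanishes whenever the third block is active, so the method never sees it.

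\begin{theorem}[Lower bound for cyclic BCD]\label{teo:lower}
There is an absolute constant $c>0$ with the following property. For every $K\ge3$, $\eta\in(0,1]$ and $E\ge1$, there is $f\in\cF_K$ on $(\R^2)^K$ with $f(0)\le\Delta$ such that Algorithm \ref{alg:cyc}, started at $0$, has $\|\nabla f\|>\eps$ at all the points, intermediate ones included, of its first
\[
\Big\lceil c\,\big(\tau^{-1}+\tau K^2\Lambda^2\big)\,\Delta/\eps^2\Big\rceil
\]
cycles.
\end{theorem}

\begin{proof}
Write $w_k=(x_k,y_k)$. Suppose first that $\tau K\Lambda<1$, so that $\tau^{-1}$ is the larger of the two terms. Take $f=\psi_h(x_1)$ with $h=2\eps$. By \eqref{eq:slope}, each cycle increases $x_1$ by $\tau h$, and $\|\nabla f\|=2\eps$ during $\lfloor\Delta/(16\tau\eps^2)\rfloor\ge1$ cycles.

Suppose now that $\tau K\Lambda\ge1$. Let $n=\lfloor K/3\rfloor\ge K/5$, and split the first $3n$ blocks into consecutive groups $I_1,I_2,I_3$ of $n$ blocks each. Set
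\[
R^2=4\Delta,\qquad a=\frac{100\,\eps}{\sqrt n\,\Lambda},\qquad h=\frac a{n\tau}.
\]
Then $a\le R$ and $h\le500\eps$, so $8h^2\le\Delta$. With $X_j=\sum_{k\in I_j}x_k$ and $Y_j=\sum_{k\in I_j}y_k$, define
\begin{gather*}
s_1=X_2-X_3,\qquad s_2=X_1-X_3-a,\qquad s_3=X_1-X_2,\\
f(w)=\psi_h(X_1+X_2+X_3)+\frac1{12}\sum_{j=1}^3\Big(G(Y_j,s_j)+\frac{R^2}2\Big).
\end{gather*}
The remaining blocks do not enter $f$ and never move.

\smallskip\noindent
\emph{Membership in the class.} By Lemma \ref{lem:G}, $f\ge0$ and $f(0)\le\Delta/2+R^2/8=\Delta$. For $k\in I_j$, the variable $y_k$ appears only in $G(Y_j,s_j)$, and this term does not depend on $x_k$. Thus, with the other blocks fixed, $f$ is a function of $x_k$ plus a function of $y_k$. Their derivatives have Lipschitz constants at most $\frac12+\frac6{12}=1$ and $\frac3{12}$, respectively. Hence $f\in\cF_K$.

\smallskip\noindent
\emph{The trajectory.} Consider a point where all the $y_k$ vanish and $X_1+X_2+X_3\le\Delta/(4h)$. By \eqref{eq:slope} and \eqref{eq:axis}, for $k\in I_j$,
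\begin{equation}\label{eq:partials}
\frac{\partial f}{\partial x_k}=-h,\qquad\frac{\partial f}{\partial y_k}=\frac{s_j}{12}\ln\frac{s_j^2+R^2}{s_j^2+a^2}.
\end{equation}
The value $s_j$ does not depend on the blocks of $I_j$. So, if $s_j=0$ when this group becomes active, its phases leave the $y_k$ at zero and increase $X_j$ by $n\tau h=a$.

Assume that cycle $e$ starts with all $y_k=0$ and $X_1=X_2=X_3=ea$, as it does for $e=0$. Let $\xi\in[0,a]$ be the increase already made by the active group. Going through the groups in order, we obtain
\[
(s_1,s_2,s_3)=
\begin{cases}
(0,\ \xi-a,\ \xi)&\text{while $I_1$ is active,}\\
(\xi,\ 0,\ a-\xi)&\text{while $I_2$ is active,}\\
(a-\xi,\ -\xi,\ 0)&\text{while $I_3$ is active.}
\end{cases}
\]
Each group therefore finds $s_j=0$, and the cycle ends with all $y_k=0$ and $X_1=X_2=X_3=(e+1)a$. By induction, this description holds for $N$ cycles whenever $3aN\le\Delta/(4h)$. We can take
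\[
N=\Big\lfloor\frac\Delta{12ah}\Big\rfloor=\Big\lfloor\frac{\tau n^2\Lambda^2\Delta}{12\cdot10^4\,\eps^2}\Big\rfloor\ge\Big\lfloor\frac{\tau K^2\Lambda^2\Delta}{3\cdot10^6\,\eps^2}\Big\rfloor\ge1 .
\]

\smallskip\noindent
\emph{The size of the gradient.} At every point of these cycles, some index $j$ has $a/2\le|s_j|\le a$. The $n$ derivatives $\partial f/\partial y_k$ with $k\in I_j$ in \eqref{eq:partials} give
\[
\|\nabla f\|\ge\frac{\sqrt n\,a}{24}\ln\frac{R^2}{2a^2}=\frac{100\,\eps}{24\,\Lambda}\ln\frac{2\Delta}{a^2}.
\]
Since $\Lambda\ge16$, we have $2\Delta/a^2\ge\Lambda^2\exp(\Lambda)/25000\ge\exp(\Lambda/4)$. Hence $\|\nabla f\|\ge\frac{100}{96}\eps>\eps$.
\end{proof}

If each block $(x_k,y_k)$ is split into two consecutive scalar blocks, the method visits the same points. The theorem thus also holds for ordinary coordinate descent on $\R^K$ with $K\ge6$, with a smaller constant $c$.

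\begin{remark}[The gap to random selection]\label{rem:random}
With $\eta=1$ and a uniformly random block, \eqref{eq:taylor} gives an expected decrease of at least $\|\nabla f\|^2/(2K)$ per update. So the expected number of sweeps before an $\eps$-stationary point occurs is at most $2\Delta/\eps^2$. The function $\psi_h(\sum_kx_k)$ with $h=2\eps/\sqrt K$ shows that this order is attained. By Theorems \ref{teo:upper} and \ref{teo:lower}, the ratio between the worst cases of the cyclic and the random rule is $\Theta(K^2\Lambda^2)$ for $K\ge3$. By Remark \ref{rem:two}, it is bounded for $K=2$.
\end{remark}

\subsection{Gradient Descent}

The learning rate in Proposition \ref{prop:gd} depends on the tolerance. We now show that this is necessary.

\begin{theorem}[Lower bound for gradient descent]\label{teo:gd}
Let $K\ge2$ and $\eta\in(0,1]$. There are $f\in\cF_K$ on $\R^K$ and $w^{(0)}$ with $f(w^{(0)})\le\Delta$ such that:

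\medskip\noindent
i) if $\eta<36/(K\Lambda)$, gradient descent has $\|\nabla f\|>\eps$ during its first $\lfloor K\Lambda\Delta/(576\eps^2)\rfloor$ iterations;

\medskip\noindent
ii) if $\eta\ge36/(K\Lambda)$, gradient descent has $\|\nabla f\|=\sqrt2\,\eps$ at all its iterates.
\end{theorem}

\begin{proof}
In case i) we take $f=\psi_{2\eps}(w_1)$ and $w^{(0)}=0$, and use \eqref{eq:slope}.

In case ii), let $n=\lfloor K/2\rfloor\ge K/3$, $h=\eps/\sqrt n$ and $a=\eta nh/2$. Let $X$ be the sum of the first $n$ coordinates, and $Y$ the sum of the next $n$. In $w^{(0)}$ we set these $2n$ coordinates equal to $a/n$ and any other to zero, so that $X=Y=a$. It suffices to find an even function of $(X,Y)$ whose two partial derivatives at $(a,a)$ equal $h$. Since $\eta h=2a/n$, the iterates then alternate between $w^{(0)}$ and $-w^{(0)}$, and $\|\nabla f\|=h\sqrt{2n}=\sqrt2\,\eps$.

If $\eta\ge1/n$, we take $f=(X+Y)^2/(2\eta n)$. It belongs to $\cF_K$, and $f(w^{(0)})=\eta\eps^2/2\le\Delta$.

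If $\eta<1/n$, we take $f=\beta\,(G(X,Y)+R^2/2)$ with $R^2=\Delta$ and $\beta=h/G_y(a,a)$. Here $3a^2\le9\eps^2/(4K)$, so \eqref{eq:diag} gives $G_y(a,a)\ge a\Lambda/2$. Hence $0<\beta\le4/(\eta n\Lambda)\le1/3$. By Lemma \ref{lem:G}, $f\in\cF_K$ and $f\le\Delta$.
\end{proof}

Any fixed $\eta\in(0,1]$ falls in case ii) once $\eps$ is small enough. Therefore no such rate makes gradient descent drive the gradient to zero on the whole class. By Theorem \ref{teo:upper}, every such rate does so for the cyclic method.

\subsection{Arbitrary Deterministic Methods}

We finally consider methods that access $f$ through queries $(w,k)$, each answered with $f(w)$ and $\nabla_kf(w)$. The point and the block may depend in any deterministic way on the previous answers. We adapt the adversary used by Woodworth and Srebro for finite sums \cite{WS}, and we rely on the following result.

\begin{lemma}[Carmon, Duchi, Hinder and Sidford \cite{CDHS}; constants as in {\cite[Lemma 2]{ACDFSW}}]\label{lem:chain}
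For every $T\ge1$ there is a smooth function $\Phi:\R^T\to\R$ such that:
\begin{enumerate}
\item $\Phi(0)-\inf\Phi\le12T$, and $\nabla\Phi$ is $\ell$-Lipschitz with $\ell=152$;
\item if $z_j=\cdots=z_T=0$, then $\partial_i\Phi(z)=0$ for all $i>j$;
\item if $z_T=0$, then $|\partial_j\Phi(z)|>1$ for some $j$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Deterministic methods]\label{teo:det}
There is an absolute constant $c>0$ with the following property. For every $K\ge2$ and every deterministic method there is $f\in\cF_K$, with blocks of sufficiently large dimension and $f(0)\le\Delta$, such that none of the first $\lceil cK^2\Delta/\eps^2\rceil$ query points is $\eps$-stationary.
\end{theorem}

\begin{proof}
Let $n=\lfloor K/2\rfloor$, $\lambda=\ell\eps\sqrt{2/K}$ and $T=\lfloor K\Delta/(24\ell\eps^2)\rfloor\ge1$. We use blocks of dimension $(n+1)T$ and set
\[
f(w)=\frac{\lambda^2}\ell\big(\Phi(z(w))-\inf\Phi\big),\qquad z(w)=\frac1\lambda\sum_kU_k^Tw_k .
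\]
The columns $u_{k,1},\ldots,u_{k,T}$ of $U_k$ will be mutually orthogonal, each of norm $0$ or $1$. For each $j$, at least $K/2$ of the vectors $u_{k,j}$ will be nonzero. Since $\nabla_kf=\frac\lambda\ell U_k\nabla\Phi$, any such choice gives $f\in\cF_K$ and $f(0)\le12T\lambda^2/\ell\le\Delta$. Moreover, by item 3 of Lemma \ref{lem:chain},
\begin{equation}\label{eq:large}
z_T(w)=0\quad\Longrightarrow\quad\|\nabla f(w)\|^2>\frac{\lambda^2}{\ell^2}\,\frac K2=\eps^2 .
\end{equation}

We choose the columns in $T$ rounds of $n$ queries each. At the start of round $j$, the columns of index less than $j$ are fixed. To a query $(w,k)$ we associate $\tilde z=(z_1(w),\ldots,z_{j-1}(w),0,\ldots,0)$, and we answer
\[
\frac{\lambda^2}\ell\big(\Phi(\tilde z)-\inf\Phi\big)\qquad\text{and}\qquad\frac\lambda\ell\sum_{i<j}\partial_i\Phi(\tilde z)\,u_{k,i}.
\]
At the end of the round, we set $u_{k,j}=0$ for the blocks queried in it, of which there are at most $n$. For every other block, we choose a unit vector $u_{k,j}$ orthogonal to the earlier columns of $U_k$ and to the $k$-th block of all the points queried so far. This is possible because there are fewer than $(n+1)T$ constraints.

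For a query $(w,k)$ of round $j$, the final matrices give $z(w)=\tilde z$ and $u_{k,j}=0$. By item 2 of Lemma \ref{lem:chain}, the answers given are exactly $f(w)$ and $\nabla_kf(w)$. The method therefore makes the same $nT$ queries when it is run on $f$. All of them have $z_T(w)=0$, and \eqref{eq:large} concludes the proof.
\end{proof}

This bound is attained by the greedy rule, which evaluates all $K$ partial gradients and updates the block with the largest one. Each such update decreases $f$ by at least $\|\nabla f\|^2/(2K)$, so $O(K^2\Delta/\eps^2)$ queries suffice. By Remark \ref{rem:random}, random selection needs only $O(K\Delta/\eps^2)$ queries in expectation.

\section{Conclusion}\label{sec:conclusion}

We determined the worst-case complexity of cyclic block coordinate descent on nonconvex functions under the assumptions used for its randomized version. The analysis separates the decrease within a phase from the transport of partial gradients across phases, and a lower bound on the objective limits the cost of the transport to a logarithm. With three or more blocks this cost can be incurred in every cycle, and the gap to random selection has order $K^2\ln^2(K\Delta/\eps^2)$. A smaller learning rate reduces the gap to order $K\ln(K\Delta/\eps^2)$, and no deterministic method reduces it below order $K$.

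We did not optimize the absolute constants. In the composite case we required the smooth part to be bounded below on the whole space, so problems that are bounded below only on the feasible set are not covered. Two further questions remain open: the sharp complexity when the order is reshuffled at random in every cycle, and the case of block constants that vary with the frozen blocks.

\end{document}
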